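\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Inf}{\mathcal{I}}

\begin{document}

\title{The welfare cost of regret-free truth-telling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regret-free truth-telling is a weakening of strategy-proofness that some efficient and non-dictatorial voting rules satisfy. We ask how much welfare it can deliver. There are $n$ agents and $m$ alternatives, and utilities are drawn independently from a fixed atomless distribution on $[0,1]$. The surplus of a rule is its expected gain in total utility over a random choice. When $n$ grows as a positive power of $m$, the first-best surplus has order $\sqrt{n\log m}$, and a scoring rule attains it asymptotically. We prove that in this case every deterministic regret-free truth-telling rule has surplus $O(\sqrt n\,(\log\log m)^{3/2})$. Up to the last factor, this is the surplus of a majority vote between two alternatives fixed in advance. No other axiom is imposed on the rule. More generally, the share of the first-best surplus that these rules can obtain vanishes as $m\to\infty$, provided that $n$ is at least a certain power of $\log m$ and at most $\exp(m^{o(1)})$. In contrast, neutral maxmin rules are asymptotically first best when $n=o(\log m)$.
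\end{abstract}

\section{Introduction}

On the universal domain of preferences, a strategy-proof voting rule either follows a single agent or chooses between at most two alternatives \citep{gibbard,satterthwaite}. In both cases it discards most of what the agents report. The purpose of weakening strategy-proofness is to make better collective decisions while still giving agents a reason to be sincere.

\citet{abf} propose regret avoidance as such a reason. An agent sees which alternative is chosen, but does not see the other ballots. She regrets having told the truth if some other report would have been at least as good against all the ballots compatible with what she saw, and better against some of them. A rule is regret-free truth-telling if this never happens. Those authors show that the property does escape the Gibbard--Satterthwaite theorem. For instance, every neutral maxmin rule satisfies it. They also show that, with more than two agents, the Borda rule and the best-known Condorcet consistent rules do not.

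Apart from two small cases, their analysis treats one family of rules at a time. It therefore leaves open whether some other regret-free truth-telling rule makes decisions nearly as good as those of the Borda rule. We answer this question for the class of all deterministic rules, in the usual average-case model. Utilities are independent draws from a fixed atomless distribution on $[0,1]$. The \emph{surplus} of a rule is the expected total utility of its outcome minus that of a random alternative. Its \emph{effectiveness} is its surplus as a fraction of the first-best surplus.

First, we identify a structure shared by all regret-free truth-telling rules. Whether an alternative is chosen depends only on the part of each ballot that lies below it (Proposition \ref{prop:structure}). As a by-product, the monotonicity assumption in the impossibility theorem of \citet{abf} for Condorcet consistent rules can be dropped (Corollary \ref{cor:condorcet}).

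Our main result turns this structure into a bound on welfare (Theorem \ref{thm:main}). Suppose that the number of agents $n$ grows as a positive power of the number of alternatives $m$. Then every regret-free truth-telling rule has surplus
\[
O\big(\sqrt n\,(\log\log m)^{3/2}\big).
\]
A strategy-proof majority vote between two fixed alternatives already has surplus of order $\sqrt n$, so the bound is tight up to the iterated logarithm. A suitable scoring rule has surplus of order $\sqrt{n\log m}$. Hence, replacing strategy-proofness by regret-free truth-telling recovers a vanishing fraction of the surplus that strategy-proofness loses.

The effectiveness of regret-free truth-telling rules tends to zero in a much wider range: as $m\to\infty$, it suffices that $n$ be at least a certain power of $\log m$ and at most $\exp(m^{o(1)})$. In this range, the chosen alternative is typically worse, in total utility, than $m^{1-o(1)}$ others (Theorem \ref{thm:vanish}).

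Finally, some lower bound on $n$ is necessary. If $n=o(\log m)$, the effectiveness of the neutral maxmin rules tends to one (Proposition \ref{prop:small}). Regret avoidance is thus asymptotically costless for a small committee with very many options.

\subsection{Related literature}

Regret-free truth-telling was introduced by \citet{fernandez} for matching markets. In voting, it is equivalent to immunity to dominating manipulations \citep{cwx} when only the winner is known, a property studied by \citet{re} and \citet{eopr}. The closest paper to ours is \citet{abf}. Several of their proofs use the fact that an agent whose worst alternative is chosen must be unable to change the outcome. This is the base case of the induction in Proposition \ref{prop:structure}. \citet{ikeda} studies a related requirement, worst-case strategy-proofness, for scoring rules. To our knowledge, no earlier work bounds the expected welfare of all regret-free truth-telling rules.

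The notion of effectiveness is due to \citet{weber}, who computes it for the main scoring rules in large electorates. \citet{boutilier} show that a scoring rule maximizes expected welfare when utilities are i.i.d., and \citet{gonczarowski} study rules that do well without knowledge of the distribution. These comparisons impose no incentive constraint on the rule.

Our proof uses orthogonal decompositions and noise operators on product spaces \citep[see][]{odonnell}. Such methods entered social choice with \citet{kalai}, and they underlie quantitative versions of the Gibbard--Satterthwaite theorem \citep{fkkn,mr}. Those theorems bound from below the frequency of manipulable profiles. They do not yield our result, since regret-free truth-telling allows manipulable profiles. Our use of Markov's inequality for polynomials is borrowed from the method of \citet{ns}.

Section \ref{sec:prelim} sets out the model. Section \ref{sec:bottom} derives the structural property, Section \ref{sec:welfare} states the welfare results, and Section \ref{sec:summary} collects them along with their limits. The longer proofs are in the Appendix.

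\section{Preliminaries}\label{sec:prelim}

\subsection{Model}

Let $N=\{1,\dots,n\}$ be the set of agents and $X$ the set of alternatives, with $n\ge2$ and $|X|=m\ge3$. Let $\mathcal P$ be the set of strict preferences over $X$. Given $P_i\in\mathcal P$, we write $R_i$ for the associated weak preference and $t_k(P_i)$ for the alternative in position $k$, \emph{counted from the bottom}. A \emph{rule} is any function $f:\mathcal P^n\to X$. We do not require it to be onto. It is \emph{strategy-proof} if $f(P)\,R_i\,f(P_i',P_{-i})$ for all $P$, $i$ and $P_i'$. Logarithms are natural.

\subsection{Regret-free truth-telling}

\begin{definition}[\citealp{abf}]\label{def:rf}
A rule $f$ is \textbf{regret-free truth-telling} if, whenever $f(P_i',P_{-i})\,P_i\,f(P)$, some $P^\star_{-i}\in\mathcal P^{n-1}$ satisfies
\[
f(P_i,P^\star_{-i})=f(P)\quad\text{and}\quad f(P)\,P_i\,f(P_i',P^\star_{-i}).
\]
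\end{definition}

In words, every misreport that might have helped might also have hurt, given the observed outcome.

\subsection{Surplus and effectiveness}

Let $U_{ix}$, for $i\in N$ and $x\in X$, be independent and uniform on $(0,1)$. Agent $i$ obtains utility $u(U_{ix})$ from $x$, where $u:(0,1)\to[0,1]$ is strictly increasing. Every atomless distribution on $[0,1]$ arises in this way. Let $\bar u$ and $\sigma^2>0$ be its mean and variance. Agents rank alternatives by utility, so the profile $P$ is uniform on $\mathcal P^n$. Put
\[
V_x=\sum_{i\in N}\big(u(U_{ix})-\bar u\big).
\]
We write $V_f$ for $V_{f(P)}$, and similarly for other quantities indexed by alternatives.

\begin{definition}
The \textbf{surplus} of a rule $f$ is $W(f)=\E V_f$. The \textbf{first-best surplus} is $W^\star=\E\max_xV_x$. The \textbf{effectiveness} of $f$ is $W(f)/W^\star$.
\end{definition}

The distribution serves only to evaluate rules and plays no part in Definition \ref{def:rf}. In asymptotic statements $u$ is fixed, and implied constants may depend on it. An \emph{absolute} constant depends on nothing.

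\section{Bottom-up rules}\label{sec:bottom}

The following property is the mirror image of the later-no-harm and later-no-help conditions of \citet{woodall}, taken together.

\begin{definition}
A rule $f$ is \textbf{bottom-up} if $f(P_i',P_{-i})=f(P)$ whenever $P_i'$ differs from $P_i$ only in the order of the alternatives ranked above $f(P)$.
\end{definition}

\begin{proposition}\label{prop:structure}
Let $f$ be regret-free truth-telling. If $f(P)=t_k(P_i)$ and $t_j(P_i')=t_j(P_i)$ for each $j<k$, then $f(P_i',P_{-i})=f(P)$. In particular, $f$ is bottom-up.
\end{proposition}

\begin{proof}
We use induction on $k$. Let $x=f(P)$, and take any $P^\star_{-i}$ with $f(P_i,P^\star_{-i})=x$. Suppose that $f(P_i',P^\star_{-i})=t_j(P_i')$ for some $j<k$. The induction hypothesis, applied at the profile $(P_i',P^\star_{-i})$, gives $f(P_i,P^\star_{-i})=t_j(P_i')=t_j(P_i)\ne x$, a contradiction. Hence $f(P_i',P^\star_{-i})\,R_i\,x$ for every such $P^\star_{-i}$. In particular, $f(P_i',P_{-i})\,R_i\,x$. A strict preference here would violate Definition \ref{def:rf}, so $f(P_i',P_{-i})=x$.
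\end{proof}

Recall that a rule is \emph{Condorcet consistent} if it selects any alternative that beats each of the others by a strict majority.

\begin{corollary}\label{cor:condorcet}
If $n\notin\{2,4\}$, or if $n=4$ and $m>3$, no Condorcet consistent rule is regret-free truth-telling.
\end{corollary}

\begin{proof}
Theorem 7 of \citet{abf} proves this for \emph{monotone} rules. These are the rules under which an agent who reorders the alternatives above the outcome never obtains one that she ranks below it. Bottom-up rules are monotone, so Proposition \ref{prop:structure} completes the proof.
\end{proof}

\section{Welfare}\label{sec:welfare}

\subsection{Two benchmarks}

We begin with the surplus available under strategy-proofness and the surplus available with no incentive constraint. Both follow from standard estimates. Let $f^\circ$ be a rule that chooses an alternative maximizing $\E[V_x\mid P]$. This is a scoring rule, and it is the Borda rule when utilities are uniform.

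\begin{proposition}\label{prop:bench}
\leavevmode
\begin{enumerate}
\item[(i)] The largest surplus of a strategy-proof rule is $\Theta(\sqrt n)$. This order is attained by a majority vote between two fixed alternatives.
\item[(ii)] If $m\to\infty$ and $n/\log m\to\infty$, then $W^\star=\Theta(\sqrt{n\log m})$ and the effectiveness of $f^\circ$ tends to one.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{app:bench}.
\end{proof}

By part (ii), the losses found below are due to incentives and not to the use of ordinal ballots.

\subsection{Large electorates}

The next theorem is our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Assume $n\ge(\log m)^C$, and let $L=\log\log(mn)$. Every bottom-up rule $f$, and hence every regret-free truth-telling rule, satisfies
\[
W(f)\le\E|V_f|\le C\sqrt{nL}\,\log\Big(2+\frac{\log m}{L}\Big).
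\]
In particular, if $m^a\le n\le m^b$ for fixed $b\ge a>0$, then $W(f)=O(\sqrt n\,(\log\log m)^{3/2})$ as $m\to\infty$.
\end{theorem}

\begin{proof}
See Appendices \ref{app:main} and \ref{app:layer}.
\end{proof}

The argument runs as follows. We split utility into a small number of layers, each of which gives every alternative a score. Suppose that in some layer the winner often scores $t$ standard deviations above the mean, with $t$ large. Tilting the distribution slightly in favor of an alternative then multiplies its chance of winning by a large factor. Hence a profile has, on average, many \emph{contenders}: alternatives with a high score that would win after a small push.

Take two contenders $x$ and $y$, and push both. They cannot both win, so one push must undo the other. Say that the push to $x$ stops $y$ from winning. Because the rule is bottom-up, this event does not depend on how the agents who rank $y$ low feel about $x$, when they place $x$ higher. But among many alternatives with high scores, some pair must be such that each draws a fair share of its score from exactly those agents who rank the other low. By independence, this coincidence has probability exponentially small in $t^2$.

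That small probability would be of no use if $y$ could be stopped by any of the other $m-1$ alternatives. We therefore smooth the rule by adding noise, after which each $y$ is sensitive to only a few pushes. The delicate step is to show that the smoothed rule still rarely divides its probability between the two members of such a pair (Lemma \ref{lem:collision}). Comparing the two counts of pairs of contenders then bounds $t^2$ by an iterated logarithm.

Together with the second benchmark, Theorem \ref{thm:main} gives the following.

\begin{theorem}\label{thm:vanish}
Let $C$ be as in Theorem \ref{thm:main}. Let $m\to\infty$, with $n\ge(\log m)^C$ and $\log\log n=o(\log m)$. For every sequence of regret-free truth-telling rules,
\begin{enumerate}
\item[(i)] the effectiveness tends to zero;
\item[(ii)] for each $\varepsilon\in(0,1)$, with probability tending to one, at least $m^{1-\varepsilon}$ alternatives have greater total utility than the chosen one.
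\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:vanish}.
\end{proof}

\begin{remark}
Since Theorem \ref{thm:main} bounds $\E|V_f|$, we may reverse all rankings and replace $u(v)$ by $1-u(1-v)$. The same bound therefore holds for every rule whose outcome is unaffected by reordering the alternatives \emph{below} it. Instant runoff with a fixed tie-breaking order is one example.
\end{remark}

\subsection{Small committees}

An \emph{$N$-maxmin} (neutral maxmin) rule chooses an alternative whose lowest position across agents is highest, and breaks ties by the preference of a fixed agent. Every such rule is regret-free truth-telling \citep[Theorem 1(ii)]{abf}.

\begin{proposition}\label{prop:small}
If $m\to\infty$ and $n=o(\log m)$, the effectiveness of the $N$-maxmin rules tends to one.
\end{proposition}

\begin{proof}
Fix $\varepsilon\in(0,1/3)$. Since $m\varepsilon^n\to\infty$, with probability tending to one some $x$ has $U_{ix}\ge1-\varepsilon$ for every $i$. By the Dvoretzky--Kiefer--Wolfowitz inequality, outside an event of probability $2ne^{-2m\varepsilon^2}$ the position of each $y$ in each $P_i$ is within $\varepsilon m$ of $mU_{iy}$.

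When both statements hold, the lowest position of $x$ is at least $(1-2\varepsilon)m$. The same is then true of the chosen alternative, so $U_{if}\ge1-3\varepsilon$ for every $i$. Thus $W(f)\ge n(u(1-3\varepsilon)-\bar u-o(1))$. As $W^\star\le n(\sup u-\bar u)$ and $\sup u>\bar u$, letting $\varepsilon\to0$ gives the result.
\end{proof}

\section{Summary}\label{sec:summary}

Table \ref{tab} compares the largest surplus attainable under each incentive requirement.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
Number of agents & Strategy-proof & Regret-free & First best\\
\midrule
$n=o(\log m)$ & $\Theta(\sqrt n)$ & $(1-o(1))W^\star$ & $\Theta(n)$\\
$m^a\le n\le m^b$ & $\Theta(\sqrt n)$ & $O(\sqrt n(\log\log m)^{3/2})$ & $\Theta(\sqrt{n\log m})$\\
$(\log m)^C\le n\le\exp(m^{o(1)})$ & $\Theta(\sqrt n)$ & $o(W^\star)$ & $\Theta(\sqrt{n\log m})$\\
\bottomrule
\end{tabular}
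\caption{\emph{Largest surplus as $m\to\infty$, with i.i.d.\ utilities and fixed $b\ge a>0$.}}\label{tab}
\end{table}

The results are asymptotic. The constant $C$ that our proof gives is large, so they provide no numerical estimate for an election with a handful of candidates. Two ranges of $n$ remain open. One lies between $\log m$ and $(\log m)^C$. The other has $n$ so large that $\log\log n$ is at least of order $\log m$, and it includes the limit $n\to\infty$ with $m$ fixed. We conjecture that every regret-free truth-telling rule has surplus $O(\sqrt n+\log m)$, for all $n$ and $m$.

\appendix
\section{Appendix}

We use Bernstein's inequality in the following form. If $Y$ is a sum of independent centered terms, each at most $b$ in absolute value, and $\operatorname{Var}Y\le v$, then for $t>0$,
\begin{equation}\label{bern}
\Pr(Y\ge t)\le\exp\big(-\min\{t^2/(4v),\,t/(2b)\}\big).
\end{equation}
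A union bound and integration show that any $m$ such sums with $b=1$ satisfy
\begin{equation}\label{max}
\big(\E\max_xY_x^2\big)^{1/2}=O\big(\sqrt{v\log m}+\log m\big),
\end{equation}
with an absolute implied constant.

\subsection{Proof of Proposition \ref{prop:bench}}\label{app:bench}

(i) By the Gibbard--Satterthwaite theorem, a strategy-proof rule either depends on a single agent or has a range of at most two alternatives. Its surplus is at most $1$ in the first case, and at most $2\sigma\sqrt n$ in the second.

Now let $f$ be a majority vote between $x$ and $y$. Let $\epsilon_i=1$ if $xP_iy$ and $\epsilon_i=-1$ otherwise, and put $d=\E|u(U_{ix})-u(U_{iy})|>0$. We have $V_f=\frac12(V_x+V_y)\pm\frac12(V_x-V_y)$, with the sign given by the majority. Also, $\E[V_x-V_y\mid\epsilon]=d\sum_i\epsilon_i$. Hence $W(f)=\frac d2\,\E|\sum_i\epsilon_i|=\Theta(\sqrt n)$.

(ii) Fix $t\in(0,1)$. Since $\log m\to\infty$ and $\log m=o(n)$, the moderate deviation principle for bounded i.i.d.\ sums \citep[Theorem 3.7.1]{dz} gives $\Pr(V_x\ge\sigma\sqrt{2tn\log m})=m^{-t+o(1)}$. The $V_x$ are independent. Therefore, with probability tending to one,
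\begin{equation}\label{count}
\big|\{x:V_x\ge\sigma\sqrt{2tn\log m}\}\big|=m^{1-t+o(1)}.
\end{equation}
The negative part of $\max_xV_x$ has expectation at most $\sqrt n$. Thus \eqref{count} with $t=1/2$, together with \eqref{max}, gives $W^\star=\Theta(\sqrt{n\log m})$.

Next, let $Y_x=V_x-\E[V_x\mid P]$. This is a sum of $n$ independent centered terms bounded by $1$. Their common variance tends to zero with $m$, because the position of $x$ in $P_i$, divided by $m$, converges in probability to $U_{ix}$, and $u$ is bounded and continuous almost everywhere. By \eqref{max}, $W^\star-W(f^\circ)\le\E\max_xY_x=o(\sqrt{n\log m})$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

For $s\in(0,1]$, let $u_s(v)=u(v)$ if $v<s$, and let $u_s(v)$ be the average of $u$ over $[s,1)$ if $v\ge s$. Thus $u_1=u$. For $s\le1/2$, define \emph{layer} $s$ by
\[
\xi^s_{ix}=u_{2s}(U_{ix})-u_s(U_{ix}),\qquad S^s_x=\sum_{i\in N}\xi^s_{ix}.
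\]
We have $|\xi^s_{ix}|\le1$, and $\xi^s_{ix}=0$ if $U_{ix}<s$. Conditional on $U_{ix}\ge s$, the variable $\xi^s_{ix}$ has mean zero and variance at most $2s$. Indeed, it takes values in an interval of length one, and it is constant outside an event of conditional probability $s/(1-s)\le2s$.

The core of the proof is a bound for a single layer.

\begin{proposition}\label{prop:layer}
There is an absolute constant $C_0$ with the following property. Let $f$ be bottom-up, and let $\Lambda\ge\max\{C_0,\log(mn)\}$ be an integer with $n\ge\Lambda^{300}$. If $1/\Lambda\le s\le1/2$ and $G\ge C_0\sqrt{n\log\Lambda}$, then
\[
\Pr\big(G\le|S^s_f|\le2G\big)\le4/\Lambda .
\]
\end{proposition}

We prove it in Appendix \ref{app:layer} and deduce the theorem here. All implied constants are absolute. Take $C\ge700$. Since $|V_f|\le n$ and $L>1/2$, we may assume that $n$ exceeds any given absolute constant, at the price of enlarging $C$.

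Let $\lambda=\log(mn)$ and $\Lambda=\lceil\lambda^2\rceil$. For large $n$ we have $\lambda\le2n^{1/700}$, so $\Lambda$ meets the conditions of Proposition \ref{prop:layer}. Let $h=\lceil\log_2(2+(\log m)/L)\rceil$. Then $1/\Lambda\le2^{-h}\le L/\log m$, and
\[
V_x=V^0_x+\sum_{j=1}^hS_x^{2^{-j}},\qquad\text{where } V^0_x=\sum_{i\in N}\big(u_{2^{-h}}(U_{ix})-\bar u\big).
\]
The terms of $V^0_x$ are centered and have variance at most $2^{-h}$. By \eqref{max}, $\E|V^0_f|=O(\sqrt{nL})$.

Consider one of the $h$ layers $s$, and let $G_0=C_0\sqrt{n\log\Lambda}$. As $|S^s_f|\le n$, at most $2\lambda$ intervals $[2^kG_0,2^{k+1}G_0]$ cover its possible values above $G_0$. Hence $\Pr(|S^s_f|>G_0)\le8\lambda/\Lambda\le8/\lambda$. By the Cauchy--Schwarz inequality and \eqref{max},
\[
\E|S^s_f|\le G_0+\sqrt{8/\lambda}\cdot O(\sqrt{n\lambda})=O(\sqrt{nL}).
\]
Adding over the layers gives $\E|V_f|=O(h\sqrt{nL})$, which is the stated bound. If $m^a\le n\le m^b$, then $n\ge(\log m)^C$ for large $m$, and $L=\log\log m+O(1)$. This gives the last assertion. \hfill$\square$

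\subsection{Proof of Proposition \ref{prop:layer}}\label{app:layer}

We drop the superscript $s$ and show that $\Pr(G\le S_f\le2G)\le2/\Lambda$. The same argument applies with $-\xi_{ix}$ in place of $\xi_{ix}$.

All inequalities below are asserted for $C_0$ large enough. A quantity is \emph{negligible} if it is at most $c(mn\Lambda)^ce^{-\Lambda^2}$ for an absolute constant $c$. Since $mn\le e^\Lambda$, every negligible quantity that appears is smaller than $\Lambda^{-300}$. Note that $sG\ge\Lambda^{149}$. We use the parameters
\[
\alpha=\tau=\Lambda^{-4},\qquad\delta=\Lambda^{-120},\qquad\eta=\Lambda^{-300},\qquad\kappa=\frac{14\log\Lambda}{G},\qquad\gamma=2\kappa .
\]
The assumptions on $n$ and $G$ give
\begin{equation}\label{par}
\gamma\le\Lambda^{-149},\qquad\gamma^2n\le\log\Lambda,\qquad\kappa n\le G/32 .
\end{equation}

\subsubsection*{Step 1. Conditioning on the bottom of the ballots}

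Let $D_x=\{i:U_{ix}<s\}$ be the set of agents who rank $x$ low, and let $N_x=N\setminus D_x$. Define $d_x\in\mathbb R^n$ by $d_x(i)=\one\{i\in D_x\}-s$. Outside an event of negligible probability, the following hold:
\begin{itemize}
\item[(R1)] $|D_x|\le2sn$ for each $x$;
\item[(R2)] $|d_x\cdot d_y|\le sn/\Lambda$ whenever $x\ne y$;
\item[(R3)] for each $A\subseteq N$ with $|A|\ge\Lambda^8$, fewer than $\Lambda^3$ alternatives $y$ satisfy $|A\cap D_y|\le\Lambda^6$.
\end{itemize}
Properties (R1) and (R2) follow from Hoeffding's inequality. For (R3), it suffices to consider $|A|=\Lambda^8$. For such a set, the variables $|A\cap D_y|$ are independent across $y$ and binomial with mean at least $\Lambda^7$. By Chernoff's bound, each is at most $\Lambda^6$ with probability at most $e^{-\Lambda^7/8}$. So (R3) fails with probability at most $n^{\Lambda^8}m^{\Lambda^3}e^{-\Lambda^{10}/8}$, which is negligible.

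From now on we condition on all the values $\min\{U_{ix},s\}$, and assume (R1)--(R3). What remains random is $\omega=(\omega_1,\dots,\omega_n)$, where the \emph{row} $\omega_i$ lists those $U_{ix}$ that are at least $s$. Let $\mu=\bigotimes_i\mu_i$ be the law of $\omega$. Unless stated otherwise, probabilities, expectations and $L^2$ norms of functions refer to $\mu$. Let $g_x=\one\{f=x\}$. We need only two facts about these objects.
\begin{itemize}
\item[(F1)] The $g_x$ take values in $\{0,1\}$ and add up to one, and $g_x$ depends only on the rows in $N_x$.
\item[(F2)] The $\xi_{ix}$ are independent and centered, with $|\xi_{ix}|\le1$ and $\E\xi_{ix}^2\le2s\le1$. Each is a function of $\omega_i$, and it vanishes if $i\in D_x$.
\end{itemize}
The last part of (F1) holds because $f$ is bottom-up: if $i\in D_x$, a change in $\omega_i$ only reorders alternatives that $i$ ranks above $x$.

It is enough to derive a contradiction from the assumption
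\begin{equation}\label{contra}
\Pr(G\le S_f\le2G)\ge1/\Lambda .
\end{equation}

\subsubsection*{Step 2. Hidden pairs}

For $x\ne y$, let $Z_{xy}=\sum_{i\in D_y}\xi_{ix}$. This is the part of the score of $x$ that comes from the rows that $g_y$ ignores. Its variance is at most $4s^2n$, so \eqref{bern} gives
\begin{equation}\label{eta}
\Pr(Z_{xy}\ge sG/8)\le\exp\big(-\min\{G^2/(1024n),\,sG/16\}\big)\le\eta .
\end{equation}
Call $x$ \emph{high} at $\omega$ if $G/2\le S_x\le3G$. Call an ordered pair $(x,y)$ of distinct high alternatives \emph{hidden} if both $Z_{xy}\ge sG/4$ and $Z_{yx}\ge sG/4$.

\begin{lemma}\label{lem:clique}
Outside an event of negligible probability, all nonnegative weights $(w_x)$ supported on the high alternatives satisfy
\[
\sum_xw_x^2+\sum_{(x,y)\ \mathrm{hidden}}w_xw_y\ \ge\ \frac1\Lambda\Big(\sum_xw_x\Big)^2 .
\]
\end{lemma}

\begin{proof}
Join two high alternatives by an edge if they do not form a hidden pair. By the theorem of \citet{ms}, if this graph has no clique of size $\Lambda$, the sum of $w_xw_y$ over ordered adjacent pairs is at most $(1-1/\Lambda)(\sum_xw_x)^2$. It thus suffices to rule out such a clique.

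Suppose $Q$ is one. Each of its pairs can be ordered as $(x,y)$ so that $Z_{xy}<sG/4$. If $\mathcal T$ is the resulting tournament on $Q$, then
\[
Y:=\sum_{(x,y)\in\mathcal T}(sS_x-Z_{xy})\ \ge\ \binom\Lambda2\frac{sG}4\ \ge\ \frac{\Lambda^2sG}{10}.
\]
Now fix $Q$ and $\mathcal T$ in advance. Then $Y=-\sum_{x\in Q}\sum_iv_x(i)\xi_{ix}$, where $v_x=\sum_{y:(x,y)\in\mathcal T}d_y$. By (R1), $d_y\cdot d_y\le3sn$, and by (R2) it follows that $v_x\cdot v_x\le4\Lambda sn$. Hence $\operatorname{Var}Y\le8\Lambda^2s^2n$, and each term of $Y$ is at most $\Lambda$ in absolute value. By \eqref{bern},
\[
\Pr(Y\ge\Lambda^2sG/10)\le\exp\big(-\min\{\Lambda^2G^2/(3200n),\,\Lambda sG/20\}\big)\le e^{-3\Lambda^2}.
\]
There are at most $m^\Lambda2^{\Lambda^2}\le e^{2\Lambda^2}$ choices of $(Q,\mathcal T)$, and a union bound finishes the proof.
\end{proof}

\subsubsection*{Step 3. Noise and pushes}

We recall the orthogonal decomposition on a product space \citep[Chapter 8]{odonnell}. Let $\E_i$ denote integration over row $i$. Every $\psi\in L^2(\mu)$ is an orthogonal sum $\sum_{A\subseteq N}\psi^A$, where $\psi^A$ depends only on the rows in $A$ and $\E_i\psi^A=0$ for each $i\in A$. If $\psi$ depends only on the rows in $I$, then $\psi^A=0$ unless $A\subseteq I$. The total influence of $\psi$ is
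\[
\Inf(\psi)=\sum_A|A|\,\|\psi^A\|^2=\sum_i\|\psi-\E_i\psi\|^2 .
\]
Composing $\psi$ with a $c$-Lipschitz function multiplies $\Inf$ by at most $c^2$.

The noise operator $T_\theta$ redraws each row from $\mu_i$ with probability $\theta$, independently, and takes the expectation. It is self-adjoint, and $T_\theta\psi=\sum_A(1-\theta)^{|A|}\psi^A$. Define
\[
\pi_x=T_\delta g_x,\qquad\varphi_x=\min\{1,\pi_x/\tau\},\qquad M_{xy}=T_\alpha\one\{Z_{xy}\ge sG/8\}.
\]
The $\pi_x$ add up to one. Both $\pi_x$ and $\varphi_x$ depend only on the rows in $N_x$, and $M_{xy}$ depends only on the rows in $D_y$. Since $k(1-\delta)^{2k}\le1/\delta$ for all $k\ge0$, and $\sum_x\|g_x\|^2=1$,
\begin{equation}\label{inf}
\sum_x\Inf(\pi_x)\le\Lambda^{120},\qquad\sum_x\Inf(\varphi_x)\le\Lambda^{128}.
\end{equation}

Next we define the pushes. Let $a\in[0,\kappa]^X$ have at most two nonzero coordinates, and put $\zeta_i=\sum_xa_x\xi_{ix}$, so that $|\zeta_i|\le\gamma$. The kernel $K_a$ acts independently on the rows. It keeps row $i$ with probability $1-\gamma$. Otherwise, it redraws the row with density $1+(1-\gamma)\zeta_i/\gamma$ relative to $\mu_i$. As an operator on functions, $K_a$ is the product over $i$ of
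\begin{equation}\label{row}
\psi\ \mapsto\ (1-\gamma)\psi+\gamma\E_i\psi+(1-\gamma)\E_i[\zeta_i\psi].
\end{equation}
We write $e_x$ for the unit vector of coordinate $x$.

Let $\mu_a$ be the product measure with density $\prod_i(1-\zeta_i)$ relative to $\mu$. Then $K_a$ carries $\mu_a$ to $\mu$, because $(1-\gamma)(1-\zeta_i)+\gamma+(1-\gamma)\zeta_i=1$. So if $\psi\ge0$ depends only on the rows in $I$, we have $\E\psi=\E[\prod_{i\in I}(1-\zeta_i)\,K_a\psi]$. We now use $\log(1-z)\ge-z-z^2$ for $|z|\le1/2$, together with \eqref{par} and $6\kappa G=84\log\Lambda$. For such $\psi$ this gives
\begin{equation}\label{change}
\E\Big[\one\Big\{\sum_{i\in I}\zeta_i\le6\kappa G\Big\}\,K_a\psi\Big]\le\Lambda^{85}\,\E\psi .
\end{equation}

Let $\Gamma_x\psi=\sum_i\E_i[\xi_{ix}\psi]$. The operator \eqref{row} fixes every function that does not depend on row $i$. Differentiating the product therefore gives
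\begin{equation}\label{deriv}
\frac{\partial}{\partial a_x}K_a\psi=(1-\gamma)\,K_a\Gamma_x\psi .
\end{equation}
For fixed $i$, the $\xi_{ix}$ are centered, orthogonal, and of norm at most one. By the inequalities of Cauchy--Schwarz and Bessel,
\begin{equation}\label{bessel}
\sum_x\|\Gamma_x\psi\|^2\le n\sum_i\sum_x\|\E_i[\xi_{ix}\psi]\|^2\le n\,\Inf(\psi).
\end{equation}

Finally, neither noise nor pushes move the scores by much.

\begin{lemma}\label{lem:stable}
Let the pairs of rows $(\omega_i,\omega_i')$ be independent across $i$, with any laws such that $\omega_i\ne\omega_i'$ has probability at most $2\alpha$, and $\xi_{ix}(\omega_i')-\xi_{ix}(\omega_i)$ has mean in $[-\kappa,\kappa]$ for each $x$. Outside an event of negligible probability, for all $x\ne y$,
\[
|S_x(\omega')-S_x(\omega)|\le G/8\quad\text{and}\quad|Z_{xy}(\omega')-Z_{xy}(\omega)|\le sG/8 .
\]
\end{lemma}

\begin{proof}
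Each difference has variance at most $8\alpha n$, and its centered terms are bounded by $4$. By \eqref{bern}, it is within $sG/16$ of its mean, except with probability at most
\[
2\exp\big(-\min\{s^2G^2/(8192\alpha n),\,sG/128\}\big)\le2e^{-\Lambda^2}.
\]
By \eqref{par} and (R1), the two means are at most $\kappa n\le G/32$ and $2s\kappa n\le sG/16$ in absolute value.
\end{proof}

The lemma applies when $\omega\sim\mu$ and $\omega'$ is obtained by $T_\delta$, by $T_\alpha$, or by $K_a$ followed by $T_\alpha$. It also applies when $\omega\sim\mu_a$ and $\omega'$ is obtained by $K_a$. The condition on the means holds because $\E[\zeta_i\xi_{ix}]=a_x\E\xi_{ix}^2\in[0,\kappa]$. In particular,
\begin{equation}\label{negl}
\E\big[\one\{Z_{xy}\ge sG/4\}(1-M_{xy})\big]\quad\text{and}\quad\E\big[\one\{Z_{xy}\ge sG/4\}K_a(1-M_{xy})\big]
\end{equation}
are negligible.

\subsubsection*{Step 4. The smoothed rule rarely splits between a hidden pair}

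\begin{lemma}\label{lem:collision}
$\displaystyle\sum_{x\ne y}\E[\pi_x\pi_yM_{xy}]\le\Lambda^{-100}$.
\end{lemma}

\begin{proof}
Let $H_{xy}=T_\delta M_{xy}$. For $\rho\in[0,1]$, define
\[
\Psi(\rho)=\sum_{x\ne y}\E\big[g_x\,H_{xy}\,T_{1-\rho}g_y\big]=\sum_kc_k\rho^k,\qquad c_k=\sum_{x\ne y}\sum_{|A|=k}\E[g_xH_{xy}g_y^A].
\]
The functions $M_{xy}$ and $\pi_y$ depend on disjoint sets of rows, so $T_\delta(M_{xy}\pi_y)=H_{xy}\,T_\delta T_\delta g_y$. The sum in the lemma thus equals $\Psi((1-\delta)^2)$. Since $0\le H_{xy}\le1$, (F1) gives $0\le\Psi\le1$ and $\Psi(1)=0$.

We show that $\Psi$ is nearly a polynomial of degree $\Lambda^8$. Let $\beta=\sum_{k>\Lambda^8}|c_k|$. If $A\subseteq N_y$ and $B\subseteq D_y$, the product $H_{xy}^Bg_y^A$ lies in the component indexed by $A\cup B$, and its norm is $\|H^B_{xy}\|\,\|g_y^A\|$. Moreover, $g_x^{A\cup B}=0$ unless $A\subseteq N_x$. Hence
\[
\beta\le\sum_{x\ne y}\ \sum_{\substack{A\subseteq N_x\cap N_y\\|A|>\Lambda^8}}\ \sum_{B\subseteq D_y}\|g_x^{A\cup B}\|\cdot\|H_{xy}^B\|\,\|g_y^A\| .
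\]
Given $y$, the set $A\cup B$ determines $A$ and $B$. We split the sum in two and apply the Cauchy--Schwarz inequality to each part.

\begin{enumerate}
\item \textbf{Terms with $|B|\le\Lambda^6$.} By (R3), a given set $A\cup B$ occurs for fewer than $\Lambda^3$ alternatives $y$. So the sum of $\|g_x^{A\cup B}\|^2$ over these terms is at most $\Lambda^3$. Again by (R3), a given $A$ is contained in $N_x$ for fewer than $\Lambda^3$ alternatives $x$. Also, $\|H_{xy}\|^2\le\eta$ by \eqref{eta}. So the sum of $\|H^B_{xy}\|^2\|g^A_y\|^2$ is at most $\eta\Lambda^3$. These terms contribute at most $\Lambda^3\sqrt\eta=\Lambda^{-147}$.

\item \textbf{Terms with $|B|>\Lambda^6$.} The sum of $\|g_x^{A\cup B}\|^2$ is at most $m$. Since $\sum_{|B|>\Lambda^6}\|H^B_{xy}\|^2\le(1-\alpha)^{2\Lambda^6}\le e^{-2\Lambda^2}$, the sum of $\|H^B_{xy}\|^2\|g^A_y\|^2$ is at most $me^{-2\Lambda^2}$. These terms contribute at most $me^{-\Lambda^2}$, which is negligible.
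\end{enumerate}

Thus $\beta\le2\Lambda^{-147}$. The polynomial $\Psi_0(\rho)=\sum_{k\le\Lambda^8}c_k\rho^k$ is within $\beta$ of $\Psi$ on $[0,1]$, so $|\Psi_0|\le2$ there. The Markov brothers' inequality states that a polynomial $p$ of degree at most $d$ satisfies $\max|p'|\le2d^2\max|p|$ on $[0,1]$. Hence $|\Psi_0'|\le4\Lambda^{16}$, and
\[
\Psi((1-\delta)^2)\le\Psi(1)+2\beta+8\Lambda^{16}\delta\le\Lambda^{-100}.\qedhere
\]
\end{proof}

\subsubsection*{Step 5. Counting contenders}

Call $x$ a \emph{contender} at $\omega$ if $x$ is high and $K_{\kappa e_x}\varphi_x(\omega)\ge0.9$. Let $F_x$ be the event $\{7G/8\le S_x\le17G/8\}$. We prove three claims.

\medskip
\noindent\textbf{Claim 1:} $\sum_x\Pr(F_x\text{ and }\pi_x\ge2\tau)\ge2\tau$.

Let $w_x=\pi_x\one_{F_x}$. Draw $\omega\sim\mu$ and obtain $\omega'$ by $T_\delta$. Then $\E\sum_xw_x$ is the probability that $\omega\in F_x$ for the alternative $x$ chosen at $\omega'$. Since $\omega'\sim\mu$, assumption \eqref{contra} and Lemma \ref{lem:stable} give $\E\sum_xw_x\ge1/(2\Lambda)$.

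By \eqref{negl} and Lemma \ref{lem:collision}, the expected sum of $w_xw_y$ over hidden pairs is at most $2\Lambda^{-100}$. Lemma \ref{lem:clique} and Jensen's inequality then give
\[
\E\sum_xw_x^2\ge\frac1{4\Lambda^3}-3\Lambda^{-100}\ge4\tau .
\]
The claim follows, because $w_x^2\le2\tau\pi_x+\one\{F_x\text{ and }\pi_x\ge2\tau\}$ and $\sum_x\pi_x=1$.

\medskip
\noindent\textbf{Claim 2:} The expected number of contenders is at least $\Lambda^3$.

Fix $x$ and let $a=\kappa e_x$. Draw $\omega\sim\mu_a$, and obtain $\omega'$ and $\omega''$ from $\omega$ by two independent applications of $K_a$. Both have law $\mu$. In the next two displays, expectations and probabilities refer to this experiment.

The law of $(\omega_i',\omega_i'')$ is symmetric. It dominates $(1-\gamma)^3\ge1-3\gamma$ times the law of two equal $\mu_i$-distributed rows, since both copies keep row $i$ with probability $(1-\gamma)^2$ and $1-\zeta_i\ge1-\gamma$. The associated Markov operator on $L^2(\mu_i)$ is therefore $1-3\gamma$ times the identity plus $3\gamma$ times a self-adjoint contraction. It fixes constants, and its spectrum lies in $[1-6\gamma,1]$. The product $J$ of these operators preserves each component $A$, and on that component it is at least $(1-6\gamma)^{|A|}\ge1-6\gamma|A|$. Hence
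\[
\E\big(\pi_x(\omega')-\pi_x(\omega'')\big)^2=2\langle\pi_x,\pi_x-J\pi_x\rangle\le12\gamma\,\Inf(\pi_x).
\]
If $K_a\varphi_x(\omega)<0.9$, then $\pi_x(\omega'')<\tau$ with conditional probability at least $0.1$. By conditional independence and Chebyshev's inequality,
\[
\Pr\big(\pi_x(\omega')\ge2\tau\text{ and }K_a\varphi_x(\omega)<0.9\big)\le120\,\gamma\tau^{-2}\,\Inf(\pi_x).
\]
By \eqref{par} and \eqref{inf}, these bounds add up over $x$ to at most $120\Lambda^{-21}$. By Lemma \ref{lem:stable}, the probability that $\omega'\in F_x$ while $x$ is not high at $\omega$ is negligible. Claim 1, applied to $\omega'$, now gives
\[
\sum_x\mu_{\kappa e_x}(x\text{ is a contender})\ge\tau .
\]
Where $x$ is high, the density of $\mu_{\kappa e_x}$ is at most $e^{-\kappa S_x}\le e^{-\kappa G/2}=\Lambda^{-7}$. Thus $\sum_x\mu(x\text{ is a contender})\ge\Lambda^7\tau=\Lambda^3$, as claimed.

\medskip
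\noindent\textbf{Claim 3:} The expected number of hidden pairs of contenders is less than one.

For $x\ne y$, let $a=\kappa e_x+\kappa e_y$. Suppose that $(x,y)$ is a hidden pair of contenders. There are two cases.

\begin{enumerate}
\item \textbf{Both $K_a\varphi_x$ and $K_a\varphi_y$ are at least $0.6$.} Since $\varphi_x\varphi_y\ge\varphi_x+\varphi_y-1$, we have $K_a(\varphi_x\varphi_y)\ge0.2$. The probability of this case is therefore at most
\[
5\,\E\big[\one\{x,y\text{ high}\}\,\one\{Z_{xy}\ge sG/4\}\,K_a(\varphi_x\varphi_y)\big].
\]
We have $\varphi_x\varphi_y\le\tau^{-2}\pi_x\pi_yM_{xy}+(1-M_{xy})$. If $x$ and $y$ are high, then $\sum_i\zeta_i\le6\kappa G$. By \eqref{change} with $I=N$ and by \eqref{negl}, the probability is at most $5\Lambda^{93}\E[\pi_x\pi_yM_{xy}]$ plus a negligible term. By Lemma \ref{lem:collision}, the total over all pairs is at most $6\Lambda^{-7}$.

\item \textbf{One of them is less than $0.6$.} At the cost of a factor of two, assume that $K_a\varphi_y<0.6$. As $y$ is a contender,
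\[
\Delta_{xy}:=K_{\kappa e_y}\varphi_y-K_a\varphi_y>0.3 .
\]
The event $E_{xy}=\{S_x-Z_{xy}\le3G,\ S_y\le3G\}$ also occurs. Both $\Delta_{xy}$ and $E_{xy}$ depend only on the rows in $N_y$, so they are jointly independent of $Z_{xy}$. By \eqref{eta} and Chebyshev's inequality, the probability of this case is at most $12\eta\,\E[\one_{E_{xy}}\Delta_{xy}^2]$.

By \eqref{deriv} and Jensen's inequality,
\[
\Delta_{xy}^2\le\kappa\int_0^\kappa K_{te_x+\kappa e_y}\big((\Gamma_x\varphi_y)^2\big)\,dt .
\]
The function $\Gamma_x\varphi_y$ depends only on the rows in $N_y$. On $E_{xy}$, the push $te_x+\kappa e_y$ satisfies $\sum_{i\in N_y}\zeta_i=t(S_x-Z_{xy})+\kappa S_y\le6\kappa G$. So \eqref{change} with $I=N_y$ gives
\[
\E[\one_{E_{xy}}\Delta_{xy}^2]\le\kappa^2\Lambda^{85}\|\Gamma_x\varphi_y\|^2 .
\]
By \eqref{bessel}, \eqref{inf} and \eqref{par}, the total over all pairs, including the factor of two, is at most $24\,\eta\,\Lambda^{85}\,\kappa^2n\,\Lambda^{128}\le24\Lambda^{-86}$.
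\end{enumerate}

The two totals add up to less than one, which proves Claim 3.

\medskip
To conclude, let $k$ be the number of contenders. Give weight one to each contender in Lemma \ref{lem:clique}. Outside an event of negligible probability, there are then at least $k^2/\Lambda-k$ hidden pairs of contenders. By Jensen's inequality and Claim 2,
\[
\E\big[k^2/\Lambda-k\big]\ge\E k\,\big(\E k/\Lambda-1\big)\ge\Lambda^3(\Lambda^2-1).
\]
Since $k\le m$, the exceptional event changes this expectation by a negligible amount. This contradicts Claim 3. Hence \eqref{contra} is false whenever (R1)--(R3) hold. Removing the conditioning gives $\Pr(G\le S_f\le2G)\le2/\Lambda$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:vanish}}\label{app:vanish}

The assumptions imply $L=o(\log m)$. Since $\sqrt r\log(2+1/r)\to0$ as $r\to0$, Theorem \ref{thm:main} gives $\E|V_f|=o(\sqrt{n\log m})$. Part (i) now follows from Proposition \ref{prop:bench}(ii).

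For part (ii), the same estimate shows that $V_f<\sigma\sqrt{\varepsilon n\log m}$ with probability tending to one. By \eqref{count} with $t=\varepsilon/2$, with probability tending to one at least $m^{1-\varepsilon}$ alternatives $x$ have $V_x\ge\sigma\sqrt{\varepsilon n\log m}$. \hfill$\square$

\end{document}
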